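# On Column and Row Extensions of EQ Matrices with Small Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** An EQ matrix replaces the single large-weight equation for the EQUALITY function by a system of equations with small weights. Kilic, Sima and Bruck obtained EQ matrices of asymptotically optimal rate by appending columns to Sylvester-type Hadamard matrices, and conjectured that every Hadamard matrix can be extended to this rate. We prove the conjecture. More generally, every integer matrix with least singular value at least a constant $\sigma>1$ extends to the optimal rate by binary columns. The threshold $1$ is sharp.

We also strengthen their construction by adding rows. For every integer alphabet of size $k$ and every fixed $1\le r<k$, we construct in deterministic polynomial time a matrix with $\lfloor rm\rfloor$ rows in which *every* $m$ rows form an EQ matrix of asymptotically optimal rate. This is impossible for $r>k$. Both results have $q$-ary versions, and both rest on a simulation of large weights by lines in a finite plane.

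## I. Introduction

Two $n$-bit strings $X$ and $Y$ are equal exactly when $\sum_i 2^{i-1}(x_i-y_i)=0$. One neural gate can test this equation, at the price of exponential weights. With constant weights we need a system of equations, whose smallest size is known asymptotically. We ask how much freedom remains at that size. May some coefficients be prescribed in advance? Can we write down spare equations, any of which can replace a lost one?

Two small matrices illustrate the first question:
$$
\begin{bmatrix}1&1&1\\1&-1&0\end{bmatrix},\qquad
\begin{bmatrix}1&0&c_1\\0&1&c_2\end{bmatrix}.
$$
The first extends a Hadamard matrix. If it annihilates $x\in\{-1,0,1\}^3$, then adding its rows shows that $x_3$ is even, and $x=0$ follows. The second extends the identity and annihilates $(-c_1,-c_2,1)$, so no column with entries in $\{-1,0,1\}$ works.

### A. EQ Matrices and Their Rate

Fix $q\ge2$ and put $\mathcal X=\{-q+1,\dots,q-1\}$. We write $|x|$ for the number of nonzero entries of $x$, $\|x\|$ for its Euclidean norm, and $[z]_p$ for the least nonnegative residue of $z$ modulo $p$. Logarithms are binary unless marked otherwise. Implied constants depend only on the parameters declared fixed, and $m$ is sufficiently large.

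**Definition 1** ([1]). A matrix $A\in\mathbb Z^{m\times n}$ is an *$\mathrm{EQ}_q$ matrix* if $Ax\ne0$ for every nonzero $x\in\mathcal X^n$. Its *rate* is $n/m$. The subscript is omitted when $q=2$.

With bounded entries, the optimal rate is $(\frac12+o(1))\log_q m$. This goes back to work on coin weighing by Erdős and Rényi [2], Lindström [3], and Cantor and Mills [4]. The main theorem of Kilic, Sima and Bruck [1, Theorem 1] extends the Sylvester matrix of order $m=2^j$ to an EQ matrix over $\{-1,0,1\}$ of rate $\frac12\log m+1$. The same recursion appears in the adder channel codes of Chang and Weldon [5].

### B. Prescribed Columns

It is conjectured in [1, Section II] that every Hadamard matrix extends to an EQ matrix over $\{-1,0,1\}$ whose rate is optimal up to a factor $1+o(1)$. The recursion repeats the parity argument above once for each Kronecker factor of the Sylvester matrix. Related constructions for overloaded CDMA also exploit Kronecker structure [6], [7]. A general Hadamard matrix has no such structure, and we know of no earlier proof of the conjecture.

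### C. Redundant Rows

**Definition 2** ([1]). A matrix $A\in\mathbb Z^{M\times n}$ is *$\mathrm{RMDS}_q$* with *MDS rate* $M/m$ and *EQ rate* $n/m$ if every $m$ of its rows form an $\mathrm{EQ}_q$ matrix.

Equivalently, $Ax$ has fewer than $m$ zeros for every nonzero $x\in\mathcal X^n$. Section III of [1] asks for such an extension of the explicit construction, and proves by a random choice that EQ rate $\Omega(\log m)$ is possible. These matrices are also the designs for coin weighing with errors [8]. For $q=2$, entries in $\{0,\dots,k-1\}$ and a fixed MDS rate below $k$, Erdoğan, Maringer and Polyanskii [9] obtain EQ rate $(\frac1{2\log3}-o(1))\log m$ at random. Their explicit construction for a constant fraction of errors gives $\Omega(\log\log m)$.

Our contributions are as follows.

- In Section II, we prove the Hadamard conjecture of [1] for every $q$, and find the sharp singular value threshold that guarantees a rate-optimal extension.
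- In Section III, we explicitly construct $\mathrm{RMDS}_q$ matrices of asymptotically optimal EQ rate over any $k$ integers, for any fixed MDS rate below $k$.
- In Section IV, we derive explicit EQUALITY circuits that tolerate faulty gates.

**Table I. Results for constant weights and $q=2$**

| Problem | This work | Previous works |
|---|---|---|
| Hadamard matrices with a rate-optimal extension | All (randomized) | Sylvester type (explicit) [1] |
| EQ rate of explicit RMDS matrices of fixed MDS rate above 1 | $(\frac12-o(1))\log m$ | $\Omega(\log\log m)$ [9] |

Optimality always refers to the leading term, as in [1]. We do not improve the lower-order term of the rate for Sylvester matrices.

## II. Rate-efficient Extensions of Arbitrary Hadamard Matrices

We first imitate a large weight by a binary vector. Let $s$ be prime and index coordinates by the plane $\mathbb F_s^2$. Let $e_v$ be the unit vector at $v$, and let $\chi_\tau(v)$ be the indicator of the line of slope $\tau$ through $v$. For $0\le\alpha\le s$, define the *star*
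$$
\operatorname{st}(v,\alpha)=\sum_{\tau=0}^{\alpha-1}\big(\chi_\tau(v)-e_v\big)=-\alpha e_v+\sum_{\tau=0}^{\alpha-1}\chi_\tau(v).\tag{1}
$$
Two lines through $v$ meet only at $v$, so a star is a binary vector that vanishes at $v$. Modulo lines, it is a single entry of size $\alpha$. Stars with $\alpha\le h$ use only the $hs$ lines of slope below $h$, whose span has small dimension when $h$ is much smaller than $s$. This span also contains the all-ones vector $\mathbf 1$. Identity (1) is the classical relation between the adjacency and incidence matrices of a finite net [10].

**Theorem 1.** *Fix $q\ge2$, distinct integers $a_0,a_1$, and $\sigma>(q-1)|a_1-a_0|$. Suppose $B\in\mathbb Z^{m\times n_0}$ satisfies $\|By\|\ge\sigma\|y\|$ for all real $y$. Then there is $A\in\{a_0,a_1\}^{m\times n}$ with*
$$
n\ge\frac m2\log_q m-O(m\log\log m)
$$
*such that $[B\ \ A]$ is an $\mathrm{EQ}_q$ matrix. Moreover, $A$ can be sampled in polynomial time, without knowledge of $B$, with failure probability $2^{-\Omega(m/\log m)}$.*

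*Proof.* The hypothesis makes $B$ injective, so $n_0\le m$. Put $a=a_1-a_0$ and $\lambda=\lceil\log m\rceil$. Choose primes $s$ and $P$ with
$$
\frac{\sqrt m}{2\lambda^3}\le s\le\frac{\sqrt m}{\lambda^3},\qquad \frac s{2\lambda}\le P\le\frac s\lambda .
$$
Let $m'$ be the largest multiple of $s^2$ not exceeding $m-m/\lambda$. Then $d=m-m'$ lies in $[m/\lambda,2m/\lambda]$. Set
$$
\ell=\lfloor\log_qP\rfloor,\qquad K=\Big\lfloor m'-\frac{2m}\lambda-\frac{m\log(4q)}{\log P}\Big\rfloor,\qquad n=K\ell .
$$
Since $K=m-O(m/\lambda)$ and $\ell=\frac12\log_qm-O(\log\lambda)$, the number $n$ is as claimed.

Choose a uniformly random set $S$ of $d$ rows, and divide the other rows into copies of $\mathbb F_s^2$. For each $1\le i\le K$ and each plane $\pi$, choose a point $v_{i\pi}\in\pi$ and an element $g_{i\pi}\in\mathbb F_P$, uniformly and independently. The columns of $A$ are indexed by pairs $(i,j)$ with $0\le j<\ell$. On the plane $\pi$, column $(i,j)$ equals
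$$
a_0\mathbf 1+a\operatorname{st}\big(v_{i\pi},[q^jg_{i\pi}]_P\big).
$$
On the rows of $S$, all entries are independent and uniform in $\{a_0,a_1\}$.

Since $B$ is injective, it suffices to exclude $Ax+By=0$ with $x\in\mathcal X^n\setminus\{0\}$ and $y\in\mathcal X^{n_0}$. Put $u_i=\sum_jq^jx_{ij}$. Its absolute value is below $P$, and no nonzero element of $\mathcal X$ is divisible by $q$. Hence $u_i\equiv0\pmod P$ only if $x_{ij}=0$ for all $j$. Let $w=\lceil m/\lambda^4\rceil$. As in [1], [9], we split the union bound by support size.

*Case 1: at least $w$ of the $u_i$ are nonzero.* Consider a set of $w$ indices $i$ and a set $T$ of at least $m/\lambda$ plane rows. The points $v_{i\pi}$ of these indices all miss $T$ with probability
$$
\prod_\pi\Big(1-\frac{|T\cap\pi|}{s^2}\Big)^w\le e^{-w|T|/s^2}\le e^{-\lambda m}.
$$
There are at most $4^m$ such pairs of sets. So, except with probability $4^me^{-\lambda m}$, the points of any $w$ indices cover at least $m'-m/\lambda$ rows. Fix $S$ and points with this property.

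Let $G\in\mathbb F_P^{m'\times K}$ have entry $g_{i\pi}$ in position $(v_{i\pi},i)$ and zeros elsewhere. Let $\mathcal C$ be the $\mathbb F_P$-span of the lines of slope below $P$ in all planes. Then $\dim\mathcal C\le m'P/s\le m/\lambda$. By (1), the equation $Ax+By=0$ implies, on the plane rows,
$$
aGu\equiv By+\xi\pmod P\quad\text{for some }\xi\in\mathcal C.\tag{2}
$$
For fixed $u$, the coordinates of $Gu$ are independent, and at least $m'-m/\lambda$ of them are uniform. Also $P\nmid a$. Summing over $u\in\mathbb F_P^K$ with $|u|\ge w$, over $\xi$ and over $y$, the probability of (2) is at most
$$
P^K\cdot P^{m/\lambda}\cdot(2q)^m\cdot P^{-m'+m/\lambda}\le2^{-m}.
$$

*Case 2: fewer than $w$ of the $u_i$ are nonzero.* Now $|x|\le w\ell$, so there are at most $(2qn)^{w\ell}=2^{O(m/\lambda^2)}$ choices of $x$. We show that $Ax$ avoids the whole lattice $B\mathbb Z^{n_0}$.

For $1\le\kappa\le q-1$, let $N_\kappa$ count the vectors $z\in\{-1,0,1\}^m$ supported in $S$ with $\kappa az\in B\mathbb Z^{n_0}$. If $\kappa az=By$, then
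$$
|z|=\frac{\|By\|^2}{\kappa^2a^2}\ge\theta\|y\|^2,\qquad\text{where }\ \theta=\frac{\sigma^2}{(q-1)^2a^2}>1 .
$$
A given $z$ is supported in $S$ with probability at most $\gamma^{|z|}$, where $\gamma=d/m\to0$. Therefore
$$
\mathbb E N_\kappa\le\sum_{y\in\mathbb Z^{n_0}}\gamma^{\theta\|y\|^2}\le(1+4\gamma^\theta)^m\le\exp(4\gamma^{\theta-1}d)=2^{o(d)} .
$$
By Markov's inequality, every $N_\kappa$ is at most $2^{d/2}$, except with probability $2^{-d/2+o(d)}$. Fix such an $S$.

Given $x$, choose a column $c$ with $x_c=\pm\kappa\ne0$. Condition on everything except the entries of this column in $S$. If two of their $2^d$ choices both put $Ax$ in $B\mathbb Z^{n_0}$, they differ by $az$ for a vector $z$ counted by $N_\kappa$. Thus $\Pr(Ax\in B\mathbb Z^{n_0})\le2^{-d/2}$. The union over $x$ has probability $2^{-\Omega(m/\lambda)}$, which completes the proof. ∎

For completeness, we recall the matching upper bound [2], [3].

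**Lemma 1.** *An $m\times n$ $\mathrm{EQ}_q$ matrix with bounded entries has $n\le\frac m2\log_qm+O(m\log\log m)$.*

*Proof.* Let $x$ be uniform in $\{0,\dots,q-1\}^n$. Each coordinate of $Ax$ is an integer random variable of variance $O(n)$, so its entropy is at most $\frac12\log n+O(1)$. Since $Ax$ determines $x$, we have $n\log q\le\frac m2\log n+O(m)$. This gives $n=O(m\log m)$, and substituting back proves the bound. ∎

A Hadamard matrix $H$ satisfies $\|Hy\|=\sqrt m\,\|y\|$, so the conjecture of [1] follows.

**Corollary 1.1.** *Every Hadamard matrix of order $m$ extends to an $\mathrm{EQ}_q$ matrix with entries in $\{-1,1\}$ and rate $\frac12\log_qm-O(\log\log m)$. This rate is optimal up to a factor $1+O(\log\log m/\log m)$.*

For the alphabet $\{0,1\}$, Theorem 1 requires only $\sigma>q-1$. This threshold is sharp. Indeed, $B=(q-1)I$ admits no additional column $c\in\{-1,0,1\}^m$, because $[B\ \ c]$ annihilates $(-c,q-1)$. For $q=2$, the theorem covers every weighing matrix of weight at least $2$, while those of weight $1$ cannot be extended at all.

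## III. Explicit Rate-efficient $\mathrm{RMDS}_q$ Matrices with Constant Alphabet Size

How many spare rows can an alphabet of size $k$ support? The bound $k^{k+1}$ on the MDS rate in [1, Theorem 3] is sharpened by Plotkin's argument, as in [8], [9].

**Lemma 2.** *An $M\times n$ $\mathrm{RMDS}_q$ matrix over $k$ integers with $n>k$ satisfies $M/m<k(n-1)/(n-k)$.*

*Proof.* Two columns agree in fewer than $m$ rows. In each row, at least $\frac n2(\frac nk-1)$ pairs of columns agree. Hence $M\frac n2(\frac nk-1)<m\binom n2$. ∎

Thus a fixed MDS rate above $k$ forces $n=O(1)$. Below $k$, we attain the leading term of Lemma 1 explicitly.

**Theorem 2.** *Fix $q\ge2$, a set $\mathcal Q$ of $k\ge2$ integers, and $1\le r<k$. Given $m\le M\le rm$, a deterministic polynomial-time algorithm constructs $A\in\mathcal Q^{M\times n}$ with*
$$
n\ge\Big(1-O\Big(\frac1{\log\log m}\Big)\Big)\frac m2\log_qm
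$$
*such that every $m$ rows of $A$ form an $\mathrm{EQ}_q$ matrix.*

We first build a large-weight matrix that handles all $x$ of large support. Stars turn it into a binary matrix that acts identically on every $x$ passing certain linear checks. We then superimpose a code that detects small supports and failed checks, and show that this code causes little interference.

Put $\mu=\lceil\log\log M\rceil$ and $\epsilon=1/\mu$, and let $\rho\in[1/k,1]$ be chosen at the end. All implied constants are independent of $\rho$. We use the following parameters.

- $w=\lceil2^{-3\mu}M\rceil$ and $\Delta=16^{4\mu}$.
- $s_0\in[\mu^8,2\mu^8]$ is prime, $b=\mu s_0^2$, and $d=2\mu^5s_0$. Thus $d\le2b/\mu^4$ and $d\le4\mu^{13}$.
- $J\in[\mu^{15},16\mu^{15})$ is a power of $16$, and $t=\lceil\epsilon J\rceil$. Thus $t\ge2d$.
- $s\in[2^{\mu^2},2^{\mu^2+1}]$ is prime, $h=2^{\mu^2-6\mu}$, and $E$ is the largest integer with $s^{2E+1}\le M$.
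- $\ell$ is the largest integer such that $\zeta=2^{\mu^{16}}q^\ell$ satisfies $\zeta^{J+t}\le h^{E-2}$.

We have $\log h^{E-2}=(1-O(\epsilon))\frac12\log M$, and every fixed power of $\mu$ is $o(\log M)$. Hence
$$
(1-O(\epsilon))\tfrac12\log_qM\le J\ell\le2^\mu,\qquad E\le2^\mu.\tag{3}
$$

### A. A Sparse Matrix with Large Weights

The next lemma applies the distance amplification of Alon, Edmonds and Luby [11] twice.

**Lemma 3.** *For some $n$ with $(1-\epsilon)\rho MJ\ell\le n\le M^2$, some $M_0\in[M,(1+\epsilon)M]$ and some $D=2^{O(\mu)}$, there is an explicit linear map from $x\in\mathbb Z^n$ to integer polynomials $f_1,\dots,f_{M_0}$ of degree below $J$ with the following properties.*

1. *Each $f_i$ depends on at most $D$ coordinates of $x$, and each coordinate affects at most $D$ polynomials.*
2. *For $x\in\mathcal X^n$, all coefficients have absolute value at most $Dq^\ell$.*
3. *For $x\in\mathcal X^n$ with $|x|\ge w$, at most $(\rho+2\epsilon)M_0$ of the polynomials are zero.*

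*Proof.* Let $N=\lceil M/\Delta\rceil$ and $M_0=N\Delta$. By [12, Theorem 1.3], for every large $N$ one can construct in deterministic polynomial time a $16$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $8$. Let $\Gamma_1$ and $\Gamma_2$ be its powers of degrees $\Delta$ and $J$, with walks regarded as directed edges. Their normalized eigenvalue bounds are $\eta=2^{-4\mu}$ and $\eta=J^{-1/4}$, respectively.

For a $[0,1]$-valued function $\phi$ on the vertices, let $\bar\phi(v)$ be its average over the edges leaving $v$. Then
$$
\sum_v\big(\bar\phi(v)-\mathbb E\phi\big)^2\le\eta^2N.\tag{4}
$$

We also use integer MDS codes. For $L'\le L$, reduce an $L\times L'$ Vandermonde matrix with nodes $0,\dots,L-1$ modulo a prime in $[L,2L]$. Its entries are below $2L$, and any $L'$ of its rows are independent over $\mathbb Q$.

Put $\Delta'=\lceil(1-\epsilon)\Delta\rceil$, $J'=\lceil\rho J\rceil$ and $n=N\Delta'J'\ell$. Divide $x$ into groups of $\ell$ coordinates, and replace each group by the integer $\sum_{j<\ell}q^jx_j$. For $x\in\mathcal X^n$, this integer vanishes only if its group does. Distribute these integers so that each vertex holds a message of $\Delta'$ packets in $\mathbb Z^{J'}$. Then proceed as follows.

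- Each vertex encodes its message componentwise into $\Delta$ packets by an MDS code, and sends one along each edge of $\Gamma_1$.
- Each vertex encodes the $\Delta J'$ integers it received into $\Delta J$ integers by an MDS code, and sends $\Delta$ of them along each edge of $\Gamma_2$.
- Each vertex forms $\Delta$ polynomials. The $J$ coefficients of the $i$th polynomial are the $i$th integers on its incoming edges.

All fan-ins, fan-outs and code entries are $2^{O(\mu)}$, which gives properties 1 and 2.

Let $|x|\ge w$. Call a vertex *active* if it receives a nonzero packet in the first step. A nonzero message produces more than $\epsilon\Delta$ nonzero packets. If at most $\epsilon N/2$ vertices were active, then (4), applied to their indicator in $\Gamma_1$, would allow at most $4\mu^22^{-8\mu}N$ nonzero messages. By (3), each message accounts for at most $\Delta2^\mu$ coordinates, so $|x|\le8\mu^22^{-7\mu}M<w$. Hence more than $\epsilon N/2$ vertices are active.

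Now let $\phi(v)$ be the fraction of zero polynomials at $v$, and suppose $\mathbb E\phi>\rho+2\epsilon$. An active vertex sends fewer than $\Delta J'$ zeros in the second step, so it has $\bar\phi(v)<J'/J\le\rho+\epsilon$ in $\Gamma_2$. By (4), there are at most $\mu^2J^{-1/2}N<\epsilon N/2$ such vertices. This contradiction proves property 3. ∎

Each polynomial will correspond to a row, and we now arrange the rows. Let $\Omega=(\mathbb F_s^2)^E$. A *stack* is a copy of $\Omega\times\{1,\dots,b\}$. Within a stack, a *sheet* is a set $\Omega\times\{\iota\}$ and a *block* is a set $\{v\}\times\{1,\dots,b\}$.

Greedily color the rows with $D^2$ colors so that no coordinate of $x$ affects two rows of the same color. Cut each color class into stacks, and fill its last stack with new rows having $f_i=0$. This adds at most $D^2bM/s\le\epsilon M$ rows. The total number of rows is therefore some $M'\in[M,(1+2\epsilon)M]$.

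Let $\iota(i)\in\{1,\dots,b\}$ be the position of row $i$ in its block. Define the integer matrix $V$ by
$$
F_i(T)=(T-\iota(i))^tf_i(T),\qquad (Vx)_i=F_i(\zeta).\tag{5}
$$
For $x\in\mathcal X^n$, the coefficients of $F_i$ have absolute value at most
$$
(b+1)^tDq^\ell\le2^{\mu^{15}}q^\ell<\zeta.\tag{6}
$$
In particular, the entries of $V$ have absolute value at most $\zeta^{J+t}\le h^{E-2}$. Each column of $V$ has at most one nonzero entry per stack, and each row has at most $D$ nonzero entries.

### B. Reduction to Binary Weights

**Lemma 4.** *One can construct $Z\in\{0,1\}^{M'\times n}$ and at most $w$ integer linear forms in $x$, called checks, with the following properties. Each column of $Z$ has at most one $1$ per block. On $\mathcal X^n$, the checks have absolute value $2^{O(\mu^2)}$. If all checks vanish at $x$, then $Zx=Vx$.*

*Proof.* For $1\le j\le E$ and $0\le\tau<h$, let $\Lambda_{j,\tau}$ act on each sheet by replacing every coordinate with the sum over the line of slope $\tau$ through it in the $j$th factor of $\Omega$. Put $T_j=\sum_{\tau<h}(\Lambda_{j,\tau}-I)$.

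The sums $\sum_{j=1}^E\alpha_j(-h)^{j-1}$ with $0\le\alpha_j<h$ are distinct and fill an interval of $h^E$ integers containing $\pm h^{E-2}$. So we may write
$$
-V_{ic}=\sum_{j=1}^E\alpha_j(i,c)(-h)^{j-1},\qquad 0\le\alpha_j(i,c)<h.
$$
Define column $c$ of $Z$ as
$$
\sum_i\sum_{j=1}^ET_1\cdots T_{j-1}\sum_{\tau<\alpha_j(i,c)}(\Lambda_{j,\tau}-I)e_i .
$$
The term $(i,j)$ is a tensor product of $j$ stars and $E-j$ unit vectors on the sheet of $i$. It is binary, and each point in its support differs from $i$ in exactly the first $j$ factors. Terms with the same $i$ therefore have disjoint supports. At most one $i$ per stack contributes, so the column is binary and occupies at most one sheet per stack. A sheet meets each block of its stack once.

Let $z_{j,\tau}$ be the vector whose $i$th entry is the sum of the $x_c$ with $\alpha_j(i,c)>\tau$, and put $z_j=\sum_\tau z_{j,\tau}$. Then
$$
Vx=-\sum_j(-h)^{j-1}z_j,\qquad Zx=\sum_jT_1\cdots T_{j-1}\sum_{\tau<h}(\Lambda_{j,\tau}-I)z_{j,\tau}.
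$$
The checks are the line sums that express the conditions
$$
\Lambda_{j,\tau}z_{j,\tau}=0,\qquad\Lambda_{j',\tau}z_j=0\quad(j'<j)
$$
for all $j$ and $\tau$. If they hold, the inner sum in $Zx$ is $-z_j$, and $T_{j'}z_j=-hz_j$ for $j'<j$. Hence $Zx=Vx$.

There are at most $E^2hM'/s\le2^{-4\mu}M'\le w$ checks. Each has absolute value at most $shqD=2^{O(\mu^2)}$. ∎

### C. Detection of the Remaining Vectors

Call a nonzero $x\in\mathcal X^n$ *flagged* if $|x|<w$ or some check is nonzero. Choose $\mu^3$ primes in $(\mu,\mu^4]$, and assign one to each block as evenly as possible. For large $M$, these primes exceed $q$ and all differences of elements of $\mathcal Q$. The next lemma is a standard code concatenation.

**Lemma 5.** *One can assign to each block, with prime $p$, a linear form $\sum_c\beta_cx_c$ over $\mathbb F_p$ such that, for every flagged $x$, the forms vanish on only an $O(\epsilon)$ fraction of the blocks.*

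*Proof.* For each $p$, take a field $\mathbb F$ of characteristic $p$ with $M^2\le|\mathbb F|\le pM^2$, and distinct elements $\theta_1,\dots,\theta_n\in\mathbb F$. Form a syndrome in $\mathbb F^{2w}$ from the checks modulo $p$, padded with zeros, and the sums $\sum_cx_c\theta_c^j$ for $0\le j<w$.

If $0<|x|<w$, the Vandermonde determinant shows that the syndrome is nonzero for every $p$. A nonzero check has $O(\mu^2)$ prime divisors. So a flagged $x$ has a nonzero syndrome for all but an $O(\epsilon)$ fraction of the primes.

Encode the syndrome by a Reed–Solomon code of length $2w\mu$. In a nonzero codeword, less than an $\epsilon$ fraction of the symbols vanish. To each symbol apply $\nu=\lceil\mu^2\ln|\mathbb F|\rceil$ linear forms $\mathbb F\to\mathbb F_p$, chosen so that at most $2\epsilon\nu$ of them vanish at any nonzero element. By Hoeffding's inequality, random forms fail at a given element with probability at most $|\mathbb F|^{-2}$. The method of conditional expectations therefore finds suitable forms in time polynomial in $|\mathbb F|$.

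The resulting word has length $2w\mu\nu=O(\mu^32^{-2\mu}M)$. This is less than an $\epsilon$ fraction of the number of blocks assigned to $p$, which is at least $\lfloor M'/(b\mu^3)\rfloor$. Repeat the word over those blocks as often as it fits, and assign the zero form to the rest. ∎

Identify each block with $\mu$ copies of the plane $\mathbb F_{s_0}^2$.

**Lemma 6.** *For each chosen prime $p$, one can find vectors $g_{\pi,\beta}\in\mathbb Z^b$, indexed by planes $\pi$ and elements $\beta\in\mathbb F_p$, with the following properties. The vector $g_{\pi,\beta}$ vanishes on $\pi$ and has entries in $\mathcal Q$ elsewhere. If $\omega\not\equiv0\pmod p$ and $\xi$ is an integer combination of lines of slope below $p$, then $\xi+\sum\omega_{\pi,\beta}g_{\pi,\beta}$ has at most $(1/k+2\epsilon)b$ zeros modulo $p$.*

*Proof.* Choose the free entries uniformly and independently. Fix $\omega$ and $\xi$ modulo $p$, pick $(\pi,\beta)$ with $\omega_{\pi,\beta}\not\equiv0$, and condition on all other vectors. The plane $\pi$ has $\epsilon b$ coordinates. The remaining coordinates vanish independently, each with probability at most $1/k$. By Hoeffding's inequality, the property fails with probability at most $e^{-2\epsilon^2b}$.

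There are at most $p^{\mu p(s_0+1)}\le p^d$ pairs $(\omega,\xi)$, and $d\ln p\le8b\mu^{-4}\ln\mu<2\epsilon^2b$. So suitable vectors exist. Exhaustive search finds them in time $2^{\mu^{O(1)}}=M^{o(1)}$. ∎

### D. Proof of Theorem 2

Take distinct $a_0,a_1\in\mathcal Q$ and put $a=a_1-a_0$. Consider a block with prime $p$ and form $\sum_c\beta_cx_c$. If column $c$ of $Z$ has its $1$ in this block at the point $v$ of the plane $\pi$, define column $c$ of $A$ on the block as
$$
a_0\mathbf 1_\pi+a\operatorname{st}(v,p)+g_{\pi,\beta_c}.
$$
If it has no $1$ there, take $\pi$ to be the first plane and omit the star. All entries lie in $\mathcal Q$. By (1), on this block
$$
Ax=-ap\,Zx+\xi+\sum_{\pi,\beta}\omega_{\pi,\beta}\,g_{\pi,\beta}.\tag{7}
$$
Here $\xi$ is an integer combination of lines of slope below $p$, and $\omega_{\pi,\beta}$ is the sum of the $x_c$ over the columns that use $g_{\pi,\beta}$. We bound the number of zeros of $Ax$ for nonzero $x\in\mathcal X^n$.

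*Suppose $x$ is flagged.* We have $\sum\beta\,\omega_{\pi,\beta}=\sum_c\beta_cx_c$ in $\mathbb F_p$. By Lemma 5, $\omega\not\equiv0$ on all but an $O(\epsilon)$ fraction of the blocks. Reducing (7) modulo $p$ and applying Lemma 6, we find at most $(1/k+O(\epsilon))M$ zeros.

*Suppose $x$ is not flagged.* Then $Zx=Vx$ and $|x|\ge w$. Fix a block, and let $\mathcal I$ be the set of its rows on which $Ax$ vanishes. We claim that $f_i\ne0$ for at most $\epsilon b$ rows $i\in\mathcal I$.

By (5) and (7), the vector $(F_i(\zeta))_{i\in\mathcal I}$ lies in the rational column space of an integer matrix $U$. Its columns are the restrictions to $\mathcal I$ of the lines and the vectors $g_{\pi,\beta}$. Thus $U$ has at most $d$ columns, and its entries are bounded by a constant $W\ge1$.

Choose a basis among the rows of $U$. By Cramer's rule, each other row satisfies an integer linear relation with the basis rows in which its own coefficient is nonzero. The coefficients are minors of $U$, so their absolute values sum to at most $(d+1)!\,W^d\le2^{\mu^{14}}$.

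The numbers $F_i(\zeta)$ satisfy the same relation. By (6), the corresponding combination of the polynomials $F_i$ has integer coefficients of absolute value below $\zeta$. It vanishes at $\zeta$, so it is the zero polynomial: otherwise $\zeta$ would divide its lowest nonzero coefficient. Hence the $F_i$ with $i\in\mathcal I$ span a space of dimension $\kappa\le d$.

If $\kappa=0$, the claim holds. Otherwise we use the Wronskian argument of Guruswami and Kopparty [13]. The Wronskian of a basis of this space is a nonzero polynomial of degree at most $d(J+t)$, and a change of basis multiplies it by a nonzero constant. Any nonzero $F_i$ can be included in a basis. By (5), the Wronskian then vanishes at $\iota(i)$ to order at least $t-\kappa+1\ge t/2$. The positions $\iota(i)$ in a block are distinct, so the number of nonzero $F_i$ with $i\in\mathcal I$ is at most
$$
\frac{2d(J+t)}t\le4\mu d\le\frac{8b}{\mu^3}\le\epsilon b .
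$$
This proves the claim. Summing over the blocks, and counting the rows with $f_i=0$ by Lemma 3 and the padding bound, we find at most
$$
\epsilon M'+(\rho+2\epsilon)M_0+\epsilon M
$$
zeros.

In both cases $Ax$ has at most $(\rho+C\epsilon)M$ zeros, for a constant $C$ independent of $\rho$. Choose $\rho=m/M-(C+1)\epsilon$. This lies in $[1/k,1]$ for large $m$, because $m/M\ge1/r>1/k$. Then $Ax$ has fewer than $m$ zeros, and this remains true after deleting $M'-M$ rows. Lemma 3 and (3) give the stated bound on $n$. Every step runs in deterministic polynomial time. ∎

## IV. Applications of the Extensions to Neural Circuits

As in [1], a matrix $A$ defines a layer of exact threshold gates, where gate $i$ fires when $(A(X-Y))_i=0$. For an EQ matrix, the AND of these gates computes EQUALITY. By Corollary 1.1, the weights on the first $m$ input differences may form any prescribed Hadamard matrix, with no asymptotic increase in the number of gates.

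Theorem 2 gives fault tolerance. Fix $0\le\delta<1/3$, take $\mathcal Q=\{-1,0,1\}$, and let $M=\lceil m/(1-2\delta)\rceil$. If $X=Y$, all $M$ gates fire. Otherwise fewer than $m$ do. Since $M-m\ge2\delta M$, a top gate with unit weights and threshold $(M+m)/2$ is correct even when any $\delta M$ first-layer gates give wrong outputs. This explicit depth-2 circuit for $n$-bit EQUALITY has weights in $\{-1,0,1\}$ and size
$$
\frac{(2+o(1))\,n}{(1-2\delta)\log n}.
$$

## V. Conclusion

We proved that every Hadamard matrix extends to a rate-optimal EQ matrix, as conjectured in [1], and that a least singular value bounded away from $1$ from above already suffices. We also constructed explicit rate-optimal $\mathrm{RMDS}_q$ matrices for every fixed MDS rate below the alphabet size. Both results are asymptotic, and the second requires very large $m$. Open problems are to make the column extension deterministic and to settle the boundary case in which the MDS rate equals the alphabet size.
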